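# Optimal GMRES residual rates for compact sectorial and normal operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the norm $\rho_m$ of the $m$-th GMRES residual for a solvable equation $Af=g$, where $A$ is a compact operator with singular values $\sigma_j$. If the numerical range of $A$ lies in the sector $|\arg z|\le\theta\le\pi/2$ and $\gamma=2(1-\theta/\pi)$, we prove that $\rho_m\le C\|f\|\min_{0\le n\le m}\sigma_{n+1}(m+1-n)^{-\gamma}$ with an absolute constant $C$. Up to a constant factor this is the exact worst case, for every $m$ and every prescribed upper bound on the singular values. Under a resolvent condition outside a sector of half-angle $\theta<\pi$, we show that $\{\sigma_j\}\in\ell_p$ implies $\{m^\gamma\rho_m\}\in\ell_p$, and that the exponent $\gamma$ is optimal. For normal operators we obtain $\rho_m\le C\sigma_{m+1}\|f\|$ with no sector condition. For general compact operators, no decay of the singular values implies a convergence rate.

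**Keywords.** Linear ill-posed problem, Compact operator, Sectorial operator, Singular values, GMRES, Lavrentiev regularization.

## 1 Introduction

Let $A$ be a compact linear operator on a Hilbert space $\mathcal H$, with singular values $\sigma_1\ge\sigma_2\ge\dots$. This paper deals with the iterative solution of

$$Af=g. \tag{1}$$

Integral equations of the first kind are the standard source of such problems. A non-normal example is the Abel equation

$$(Af)(x)=\frac1{\Gamma(\alpha)}\int_0^x(x-y)^{\alpha-1}f(y)\,dy=g(x),\qquad x\in[0,1]. \tag{2}$$

GMRES is attractive for (1) because, unlike LSQR, it does not use the adjoint of $A$. Since the decay of the $\sigma_j$ measures the degree of ill-posedness, it is natural to ask what this decay implies for the norms $\rho_m$ of the GMRES residuals.

Our starting point is the paper of Novati [17]. Its main convergence result [17, Th. 15] states that $\{\sigma_j\}\in\ell_p$ implies $\{\rho_m\}\in\ell_p$ whenever (1) is solvable. A heuristic argument in [17, §5.2] suggests the smaller exponent $2p/(2+p)$. The proof of the theorem uses the boundedness of the iterates of the Full Orthogonalization Method (FOM), which does not follow from solvability. Indeed, Caruso, Michelangeli and Novati [2] observed that for a weighted shift GMRES need not converge at all. We show in Section 3 that the statement fails even if the Krylov subspaces have dense union and the iterates converge to $f$, so some further hypothesis is necessary. For matrices with exponentially decaying singular values, the bound $\rho_m=O(m^{3/2}\sigma_m)$ is given in [8], under a Picard condition and a boundedness assumption on FOM. An $\ell_p$ theory for LSQR is developed in [3].

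In this paper we determine the rate under hypotheses on $A$ alone. Let $S_\theta=\{re^{i\phi}:r\ge0,\ |\phi|\le\theta\}$ and $\gamma=2(1-\theta/\pi)$. If the numerical range of $A$ lies in $S_\theta$ with $\theta\le\pi/2$, then

$$\rho_m\le C\,\omega_m\|f\|,\qquad \omega_m:=\min_{0\le n\le m}\frac{\sigma_{n+1}}{(m+1-n)^{\gamma}}, \tag{3}$$

where $C$ is an absolute constant (Theorem 9). For every $m$ and every prescribed upper bound on the singular values, (3) is attained up to an absolute factor (Theorem 14). If $A$ only satisfies a resolvent estimate outside some $S_\theta$ with $\theta<\pi$, we prove that

$$\sum_{m\ge0}(m+1)^{\gamma p}\rho_m^p\le C\|f\|^p\sum_{j\ge1}\sigma_j^p,\qquad p>0, \tag{4}$$

where $C$ depends on $p$ and on that estimate. The exponent $\gamma$ cannot be increased. In these classes the $\ell_p$ conclusion of [17] is thus improved by the factor $m^\gamma$. In particular, the exponent $2p/(2+p)$ is valid for $\theta<3\pi/4$, while it can fail for $\theta>3\pi/4$.

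We also treat two situations with no sector. For normal $A$ we prove $\rho_m\le C\sigma_{m+1}\|f\|$. For arbitrary compact $A$ with bounded FOM iterates, which is the case covered by the argument of [17], we gain a factor $\sqrt m$.

For positive self-adjoint operators ($\theta=0$) the bound (3) is essentially classical; see [15] and [12]. There one multiplies a Chebyshev type polynomial by factors that annihilate the $n$ largest eigenvalues. This construction is not available for an operator like (2), which has no eigenvalues. Algebraic rates caused by a corner of the spectrum are studied in [16]. Recently, Chen, Epperly, Mahoney, Meyer and Urschel [4] proved that, for diagonalizable matrices with spectrum in $S_\theta$, a backward error of order $m^{-\gamma}$ is attainable in the Krylov subspace. Their constant is proportional to the condition number of the eigenvectors, and they show that the exponent is optimal. That rate corresponds to the term $n=0$ in (3) and takes no advantage of the decay of the singular values. To our knowledge, the combination of the two effects for non-self-adjoint operators is new.

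Our proofs compare GMRES with Lavrentiev regularization. The use of a shifted equation is a familiar idea; see for instance [5, §3.3], where it costs logarithmic factors. We avoid such losses by means of a volume inequality, in the spirit of Moret's analysis of equations of the second kind [14], followed by the three lines theorem.

Section 2 fixes the notation and the classes of operators. Section 3 deals with arbitrary compact operators. The convergence rates are proved in Section 4, and their optimality in Section 5.

## 2 GMRES and sectorial operators

The space $\mathcal H$ is complex, and the scalar product is linear in its first argument. Real problems are covered by complexification. The operator $A$ is always compact. Its singular values $\sigma_j=\sigma_j(A)$ are completed by zeros if the rank is finite, and $A\in\mathcal C_p$ means $\{\sigma_j\}\in\ell_p$. We write $W(A)=\{\langle Ax,x\rangle:\|x\|=1\}$, and we call $A$ accretive if $W(A)\subseteq S_{\pi/2}$.

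For $g\in\mathcal H$ let $\mathcal K_0=\{0\}$ and $\mathcal K_m=\operatorname{span}\{g,Ag,\dots,A^{m-1}g\}$. A GMRES iterate $f_m$ minimizes $\|g-Ax\|$ over $x\in\mathcal K_m$, so that

$$\rho_m=\|g-Af_m\|=\operatorname{dist}(g,A\mathcal K_m).$$

The sequence $\{\rho_m\}$ is non increasing. If $\rho_m>0$, the unit vector $u=(g-Af_m)/\rho_m$ satisfies

$$u\perp A\mathcal K_m,\qquad \langle g,u\rangle=\rho_m. \tag{5}$$

Let $\operatorname{vol}(y_1,\dots,y_n)=(\det[\langle y_i,y_j\rangle])^{1/2}$, the empty volume being $1$. We shall use the identity

$$\operatorname{vol}(y_0,y_1,\dots,y_n)=\operatorname{dist}(y_0,\operatorname{span}\{y_1,\dots,y_n\})\operatorname{vol}(y_1,\dots,y_n) \tag{6}$$

and Horn's inequality [9, Ch. II, §3]: for compact $B$,

$$\operatorname{vol}(By_1,\dots,By_n)\le\sigma_1(B)\cdots\sigma_n(B)\operatorname{vol}(y_1,\dots,y_n). \tag{7}$$

For $t\in\mathbb C$ such that $A+t:=A+tI$ is invertible, we set

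$$R_t=t(A+t)^{-1},\qquad B_t=I-R_t=A(A+t)^{-1}.$$

Thus $R_tg$ is the residual of the Lavrentiev approximation $(A+t)^{-1}g$, and $R_t^sg$ is the residual of the $s$ times iterated Lavrentiev method.

**Definition 1** *Let $0\le\theta<\pi$ and $M\ge1$. We say that $A$ is of type $(\theta,M)$ if its spectrum lies in $S_\theta$ and*

$$\|(A-z)^{-1}\|\le\frac M{\operatorname{dist}(z,S_\theta)},\qquad z\notin S_\theta.$$

*In this case we put*

$$\gamma=2\Big(1-\frac\theta\pi\Big),\qquad L=\frac M{\min\{1,\gamma\}},\qquad \kappa=\max\Big\{1,\sup_{t>0}\|B_t\|\Big\}.$$

The condition holds with $M=1$ if $W(A)\subseteq S_\theta$ and $\theta\le\pi/2$, and also if $A$ is normal with spectrum in $S_\theta$. It is preserved by similarity, with a different $M$.

A bound on a single ray is enough. If $\|R_t\|\le M_0$ for all $t>0$, with $M_0\ge1$, then the Neumann series around $-|z|$ gives $\|(A-z)^{-1}\|\le2M_0/|z|$ for $|\arg(-z)|\le1/(2M_0)$. Hence $A$ is of type $(\pi-1/(2M_0),2M_0)$. The direction of the ray or of the sector is immaterial, since $\rho_m$ does not change when $A$ is multiplied by a unimodular number.

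**Lemma 2** *Let $A$ be of type $(\theta,M)$. If $t=\varepsilon z^\gamma$ with $\varepsilon>0$ and $\operatorname{Re}z>0$, then $A+t$ is invertible and*

$$\|R_t\|\le L\,\frac{|z|}{\operatorname{Re}z}. \tag{8}$$

*Moreover $\kappa\le1+L$ and*

$$\sigma_j(B_t)\le\min\{\kappa,\ L\sigma_j/t\},\qquad t>0. \tag{9}$$

*If $A$ is accretive, then $\sigma_j(B_t)\le\sigma_j(\sigma_j^2+t^2)^{-1/2}$ for $t>0$, and hence $\kappa=1$.*

**Proof.** Let $\beta=\pi/2-|\arg z|$. The angular distance from $-t$ to $S_\theta$ is $\pi-\theta-\gamma|\arg z|=\gamma\beta$. Therefore

$$\operatorname{dist}(-t,S_\theta)=|t|\sin\min\{\gamma\beta,\pi/2\}\ge|t|\min\{1,\gamma\}\sin\beta .$$

Since $\sin\beta=\operatorname{Re}z/|z|$, this gives (8). In particular $\|R_t\|\le L$ for $t>0$, and the next two claims follow from $B_t=I-R_t=AR_t/t$.

Let $A$ be accretive and $y=(A+t)x$. Then $B_ty=Ax$ and $\|y\|^2\ge\|Ax\|^2+t^2\|x\|^2$. We have $\|Ax\|\le\sigma_j\|x\|$ on a subspace of codimension at most $j-1$. On its image under $A+t$ we get $(\sigma_j^2+t^2)\|B_ty\|^2\le\sigma_j^2\|y\|^2$, and the min-max principle concludes the proof. ■

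## 3 The residual for arbitrary compact operators

We first show that the singular values alone cannot give a rate. The construction adapts to our setting the prescription of GMRES residuals in [11].

**Proposition 3** *Let $\{\tau_j\}$ and $\{\delta_m\}$ be positive sequences tending to $0$, the first one non increasing. There are an injective compact operator $A$ with $\sigma_j=\tau_j$ and a vector $f$ such that, for $g=Af$, the union of the $\mathcal K_m$ is dense, $f_m\to f$, and $\rho_m\ge\delta_m$ for infinitely many $m$.*

**Proof.** Choose positive integers $m_i$ with $m_{i+1}\ge m_i+2$ and $\delta_{m_i}\le2^{-i}\tau_{2i}$. For $j=m_i+1$ put $d_j=\tau_{2i}$ and $x_j=2^{-i}$. On the remaining indices $j\ge1$, let $d_j$ run through $\tau_1,\tau_3,\dots$ and put $x_j=2^{-j}$.

Let $\{e_j\}$ be an orthonormal basis and $g=\sum_jd_jx_je_j$. The vectors $g,e_1,e_2,\dots$ are linearly independent, and their orthonormalization is an orthonormal basis $w_1,w_2,\dots$. Define $Aw_j=d_je_j$ and $f=\sum_jx_jw_j$. Then $A$ is injective with the required singular values, and $Af=g$. By induction,

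$$\mathcal K_m=\operatorname{span}\{w_1,\dots,w_m\},\qquad A\mathcal K_m=\operatorname{span}\{e_1,\dots,e_m\}.$$

Hence $f_m=\sum_{j\le m}x_jw_j\to f$ and $\rho_m\ge d_{m+1}x_{m+1}$. For $m=m_i$ this gives $\rho_m\ge\delta_m$. ■

Take $\tau_j=2^{-j}$ and $\delta_m=1/\log(m+2)$. Then $A$ belongs to every $\mathcal C_p$. On the other hand $\sum_{j\le m}\rho_j^q\ge m\rho_m^q$, so $\{\rho_m\}$ belongs to no $\ell_q$ with $q<\infty$.

If the boundedness of the FOM iterates is taken as a hypothesis, the conclusion of [17, Th. 15] holds and can be strengthened. It suffices to use the whole of the classical relation between FOM and GMRES [1].

**Proposition 4** *Assume that for every $j\ge1$ there is $\tilde f_j\in\mathcal K_j$ with $g-A\tilde f_j\perp\mathcal K_j$ and $\|\tilde f_j\|\le K$. Then, for $m\ge1$ and $p>0$,*

$$\rho_m\le\frac K{\sqrt m}(\sigma_1\cdots\sigma_m)^{1/m},\qquad \sum_{m\ge1}m^{p/2}\rho_m^p\le eK^p\sum_{j\ge1}\sigma_j^p.$$

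**Proof.** Let $\rho_m>0$. For $j\le m$ the vectors $\tilde r_j=g-A\tilde f_j\in\mathcal K_{j+1}\ominus\mathcal K_j$ are nonzero and mutually orthogonal. Let $w_j$ be the Arnoldi vectors and $h_{j+1,j}=|\langle Aw_j,w_{j+1}\rangle|$. As in [17, (15), (16)],

$$\|\tilde r_j\|=h_{j+1,j}|\langle\tilde f_j,w_j\rangle|\le Kh_{j+1,j},\qquad \prod_{j\le m}h_{j+1,j}\le\prod_{j\le m}\sigma_j.$$

The convex combination of $\tilde f_1,\dots,\tilde f_m$ with weights proportional to $\|\tilde r_j\|^{-2}$ belongs to $\mathcal K_m$. Computing its residual, we get

$$\rho_m^2\le\Big(\sum_{j\le m}\|\tilde r_j\|^{-2}\Big)^{-1}\le\frac1m\prod_{j\le m}\|\tilde r_j\|^{2/m}.$$

This proves the first bound. The second follows from Carleman's inequality $\sum_m(a_1\cdots a_m)^{1/m}\le e\sum_ja_j$. ■

The next theorem is the basis of our analysis. It requires neither a structural hypothesis on $A$ nor the solvability of (1).

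**Theorem 5** *Let $A$ be compact, $g\in\mathcal H$ and $m\ge0$. Let $A+t$ be invertible and put $\Pi_m(t)=\prod_{j=1}^{m+1}\sigma_j(B_t)$. Then*

$$\operatorname{dist}(B_tg,A\mathcal K_m)\le\Pi_m(t)\,\rho_m, \tag{10}$$

*and consequently*

$$(1-\Pi_m(t))\,\rho_m\le\|R_tg\|. \tag{11}$$

**Proof.** Let $V=\operatorname{vol}(Ag,\dots,A^mg)$. If $V=0$, the finite dimensional space $A\mathcal K_m$ is invariant under $A$, hence under $(A+t)^{-1}$. It contains $Ag$, so it contains $B_tg$, and (10) is trivial.

Let $V>0$ and put $y_j=(A+t)A^{j-1}g$ for $1\le j\le m$. The system $g,y_1,\dots,y_m$ is obtained from $g,Ag,\dots,A^mg$ by a triangular transformation with unit diagonal. By (6), its volume is $\rho_mV$. Since $B_ty_j=A^jg$, (6) and (7) give

$$\operatorname{dist}(B_tg,A\mathcal K_m)\,V=\operatorname{vol}(B_tg,B_ty_1,\dots,B_ty_m)\le\Pi_m(t)\,\rho_mV .$$

This is (10). Inequality (11) follows from $g=B_tg+R_tg$. ■

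**Corollary 6** *If $A$ is accretive and $g=Af$, then $\rho_m\le(2+\sqrt2)\,\sigma_{m+1}\|f\|$ for every $m\ge0$.*

**Proof.** For $t>\sigma_{m+1}$, Lemma 2 gives $\Pi_m(t)\le2^{-1/2}$ and $\|R_tg\|=t\|B_tf\|\le t\|f\|$. Apply (11) and let $t$ decrease to $\sigma_{m+1}$. ■

## 4 Rates of convergence

Corollary 6 uses (10) at one point. However, (10) says that the analytic function $t\mapsto\langle B_tg,u\rangle$ is very small on a half-line, and this information can be carried to much smaller values of $t$. The following form of the two-constants theorem does this.

**Lemma 7** *Let $F$ be holomorphic in a neighborhood of the half-plane $\operatorname{Re}\zeta\ge0$, with $|F|\le1$ on this half-plane. Let $k\ge1$ and $0<q<1$, and assume that $|F(\zeta)|\le q^k$ for real $\zeta\ge k$. Then $|F(\zeta)|\le q^{1/8}$ for $|\zeta-1/2|\le1/4$.*

**Proof.** The map $a+ib\mapsto\zeta=k\sin(a+ib)$ sends the strip $0\le a\le\pi/2$ onto the half-plane, and the line $a=\pi/2$ onto $[k,\infty)$. By the three lines theorem, $|F(\zeta)|\le q^{2ka/\pi}$. We have $\operatorname{Re}\zeta=k\sin a\cosh b$ and $|\sinh b|\le|\zeta|/k\le|\zeta|$. Hence

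$$ka\ge k\sin a\ge\frac{\operatorname{Re}\zeta}{\sqrt{1+|\zeta|^2}} .$$

On the given disc $\operatorname{Re}\zeta\ge1/4$ and $|\zeta|\le3/4$, so $2ka/\pi\ge2/(5\pi)>1/8$. ■

**Theorem 8** *Let $A$ be of type $(\theta,M)$, let $s\ge1$ be an integer and let $\eta>0$. There is a constant $C=C(\theta,M,s,\eta)$ with the following property. If $0\le n\le m$, $k=m+1-n$, and $\varepsilon>0$ satisfies*

$$\varepsilon\ge C\,\kappa^{n/k}\,\frac{\sigma_{n+1}}{k^\gamma}, \tag{12}$$

*then for every $g\in\mathcal H$*

$$\rho_m\le(1+\eta)\,\|R_\varepsilon^sg\|. \tag{13}$$

*For $\theta\le\pi/2$ the constant does not depend on $\theta$.*

**Proof.** Put $r=\min\{1,\gamma\}/10$ and $Q=2^{s+1}3^{2s+1}L$. Define $q\in(0,1)$ and $C$ by

$$s\,r^{-s}Q\,q^{1/8}=\frac\eta{1+\eta},\qquad C=\frac Lq. \tag{14}$$

For $\theta\le\pi/2$ we have $r=1/10$ and $L=M$, which gives the last assertion.

We may assume $\rho_m>0$. With $u$ as in (5), let

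$$h(t)=\langle B_tg,u\rangle,\qquad -t\notin S_\theta .$$

Write $R=R_\varepsilon$ and $x=1-t/\varepsilon$. From $A+t=(A+\varepsilon)(I-xR)$ we get $B_t=(I-R)+xB_tR$. Iterating this identity $s$ times, we obtain

$$h(t)=\sum_{j=0}^{s-1}d_jx^j+x^s\langle B_tR^sg,u\rangle,\qquad d_j=\langle(R^j-R^{j+1})g,u\rangle. \tag{15}$$

In particular $d_0,\dots,d_{s-1}$ are the first Taylor coefficients of $h$, as a function of $x$, at $x=0$. Let $D=\sum_{j<s}|d_j|$ and $Y=\|R^sg\|$. By (5),

$$\rho_m=\sum_{j<s}d_j+\langle R^sg,u\rangle\le D+Y, \tag{16}$$

so it is enough to prove $D\le\eta Y$.

Let $t=\varepsilon z^\gamma$ with $\operatorname{Re}z\ge1/2$. Since $|2z|\ge1$ and $\gamma\le2$, we have $\max\{1,|x|\}\le2|2z|^2$. By (8), $\max\{1,\|B_t\|\}\le2L|2z|$. Hence (15) yields

$$|h(\varepsilon z^\gamma)|\le2^{s+1}L\,(D+Y)\,|2z|^{2s+1},\qquad \operatorname{Re}z\ge1/2. \tag{17}$$

If $z\ge k$ is real, (12) gives $qt\ge L\kappa^{n/k}\sigma_{n+1}$. We use the first bound of (9) for $j\le n$ and the second for the other $k$ indices. This gives

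$$\Pi_m(t)\le\kappa^n(L\sigma_{n+1}/t)^k\le q^k.$$

Since $u$ is a unit vector orthogonal to $A\mathcal K_m$, (10) and (16) imply

$$|h(\varepsilon z^\gamma)|\le q^k\rho_m\le q^k(D+Y),\qquad z\ge k. \tag{18}$$

By (17) and (18), Lemma 7 applies to

$$F(\zeta)=\frac{h(\varepsilon z^\gamma)}{2^{s+1}L\,(D+Y)\,(2z)^{2s+1}},\qquad z=\zeta+\frac12 .$$

We conclude that

$$|h(\varepsilon z^\gamma)|\le Q\,q^{1/8}(D+Y),\qquad |z-1|\le1/4. \tag{19}$$

If $|x|\le r$, then $z=(1-x)^{1/\gamma}$ satisfies $|\log z|\le r/(\gamma(1-r))\le1/9$, and so $|z-1|<1/4$. Thus (19) holds on the disc $|x|\le r$. Cauchy's estimates and (14) give

$$D\le s\,r^{-s}Q\,q^{1/8}(D+Y)=\frac\eta{1+\eta}(D+Y),$$

that is, $D\le\eta Y$. ■

We can now state the main result. The case $s=1$, $v=f$ only requires that (1) be solvable. Larger values of $s$ correspond to the source condition $f=A^{s-1}v$.

**Theorem 9** *Let $A$ be compact and $g=A^sv$, where $s\ge1$ is an integer.*

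*(a) If $W(A)\subseteq S_\theta$ with $0\le\theta\le\pi/2$, then for every $m\ge0$*

$$\rho_m\le C_s\Big(\min_{0\le n\le m}\frac{\sigma_{n+1}}{(m+1-n)^\gamma}\Big)^s\|v\|,$$

*where $C_s$ depends only on $s$.*

*(b) If $A$ is of type $(\theta,M)$ with $0\le\theta<\pi$, then for every $m\ge0$*

$$\rho_m\le C_{\theta,M,s}\Big(\frac{\sigma_{\lfloor m/2\rfloor+1}}{(m+1)^\gamma}\Big)^s\|v\|.$$

**Proof.** Since $R_\varepsilon A=\varepsilon B_\varepsilon$, we have $\|R_\varepsilon^sg\|\le(\kappa\varepsilon)^s\|v\|$. Apply Theorem 8 with $\eta=1$, and let $\varepsilon$ decrease to the right-hand side of (12). In case (a) we have $M=\kappa=1$, and we minimize over $n$. In case (b) we take $n=\lfloor m/2\rfloor$, so that $k>n$, $k\ge(m+1)/2$ and $\kappa^{n/k}\le\kappa\le1+L$. ■

**Corollary 10** *Let $A\in\mathcal C_p$, $p>0$, be of type $(\theta,M)$, and let $g=Af$. Then (4) holds with $C=C(\theta,M,p)$, and*

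$$\rho_m=o(m^{-\gamma-1/p}).$$

*In particular $\{\rho_m\}\in\ell_q$ for every $q>p/(1+\gamma p)$. If $\theta<3\pi/4$, this includes $q=2p/(2+p)$.*

**Proof.** Raise the bound (b) with $s=1$ to the power $p$ and sum over $m$. Each singular value occurs twice, and (4) follows. A non increasing $\ell_p$ sequence is $o(j^{-1/p})$, so (b) also gives the second claim. Finally, $\theta<3\pi/4$ means $\gamma>1/2$. ■

**Remark 11** Theorem 8 also applies to noisy data. Let $W(A)\subseteq S_\theta$ with $\theta\le\pi/2$, and let $\|g-A^sv\|\le\delta$. Since $\|R_\varepsilon\|\le1$, we get

$$\rho_m\le(1+\eta)\big(\delta+(C\omega_m)^s\|v\|\big),\qquad C=C(s,\eta).$$

If $\sigma_j=O(j^{-\alpha})$ and $\tau>1$ is fixed, the discrepancy criterion $\rho_m\le\tau\delta$ is therefore met after $O(\delta^{-1/(s(\alpha+\gamma))})$ steps as $\delta\to0$.

### 4.1 The normal case

The eigenvalues of a normal operator may approach the origin from all directions, and then Definition 1 does not apply. We show that the limiting case $\gamma=0$ of (3) is still true.

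We use Tolsa's theorem [19, Th. 1.1]. It states that the analytic capacity of a compact set $E$ is comparable, with absolute constants, to the supremum of the masses of the positive measures on $E$ whose Cauchy transform is essentially bounded by $1$. A continuum has analytic capacity at least one quarter of its diameter [7, Ch. I]. These two facts give the following.

**Lemma 12** *([19], [7]) There is an absolute constant $c_0$ such that every compact connected set $E\subset\mathbb C$ of positive diameter carries a probability measure $\mu$ with*

$$\Big|\int\frac{d\mu(z)}{\lambda-z}\Big|\le\frac{c_0}{\operatorname{diam}E},\qquad\lambda\notin E.$$

**Theorem 13** *Let $A$ be compact and normal, and let $g=Af$. Then for every $m\ge0$*

$$\rho_m\le(6+36c_0)\,\sigma_{m+1}\|f\|.$$

**Proof.** We may assume $f\perp\ker A$. Then $f=\sum_jf^{(j)}$, where the $f^{(j)}$ are orthogonal eigenvectors with distinct eigenvalues $\lambda_j\ne0$. If the sum is infinite, the vectors $Ag,\dots,A^mg$ are linearly independent. By (6), $\rho_m$ is then the limit of the residual norms associated with the partial sums. So we may assume that the sum is finite and that $\rho_m>0$.

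With $u$ as in (5), let $\nu_j=\langle f^{(j)},u\rangle$. By the Cauchy-Schwarz and Bessel inequalities, $\sum_j|\nu_j|\le\|f\|$. Omitting the indices with $\nu_j=0$, define

$$\Phi(z)=\sum_j\frac{\nu_j\lambda_j^2}{\lambda_j-z}.$$

Since $\sum_j\nu_j\lambda_j^{l+1}=\langle A^lg,u\rangle$, (5) gives

$$\Phi(z)-\rho_m=\sum_j\nu_j\frac{\lambda_jz}{\lambda_j-z},\qquad \Phi(z)=-\sum_{l>m}\frac{\langle A^lg,u\rangle}{z^l}\quad\text{for large }|z|. \tag{20}$$

Thus $\Phi$ is a nonconstant rational function with simple poles and with a zero of order at least $m+1$ at infinity.

Choose an open ray $\Lambda$ issuing from $0$, contained in the left half-plane and free of critical values of $\Phi$. Then $\Phi$ is a covering over $\Lambda$. Hence $\Phi^{-1}(\Lambda)$ is a union of disjoint arcs, each joining a zero of $\Phi$ to a pole on the Riemann sphere. The number of arcs at a zero or at a pole equals its multiplicity. Therefore at least $m+1$ arcs start at infinity, and they end at distinct eigenvalues of $A$.

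Since $A$ is normal, one of these eigenvalues has modulus at most $\sigma:=\sigma_{m+1}$. In particular $\sigma>0$. The corresponding arc contains a compact subarc $E\subset\{|z|\le3\sigma\}$ with $\operatorname{diam}E\ge\sigma$. On $E$ the function $\Phi$ is finite and $\operatorname{Re}\Phi\le0$. With $\mu$ given by Lemma 12, (20) yields

$$\rho_m\le\operatorname{Re}\int(\rho_m-\Phi)\,d\mu\le\|f\|\max_j\Big|\int\frac{\lambda_jz}{\lambda_j-z}\,d\mu(z)\Big|.$$

If $|\lambda_j|\ge6\sigma$, the integrand has modulus at most $2|z|\le6\sigma$. If $|\lambda_j|<6\sigma$, we write it as $\lambda_j^2/(\lambda_j-z)-\lambda_j$, and Lemma 12 bounds the integral by $36c_0\sigma+6\sigma$. ■

In particular, the statement of [17, Th. 15] is true for all normal operators. Theorem 13 is optimal up to the constant. Indeed, if $A$ is a multiple of the cyclic shift of order $m+1$ and $f$ is a coordinate vector, then $\rho_m=\sigma_{m+1}\|f\|$.

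## 5 Optimality of the rates

Our examples are built from the function

$$\psi(z)=-z(1-1/z)^\gamma,\qquad|z|\ge1,$$

where $\gamma=2(1-\theta/\pi)$ and $0\le\theta\le\pi$. For $0<\phi<2\pi$ we have

$$\psi(e^{i\phi})=|1-e^{i\phi}|^\gamma\,e^{i(\phi-\pi)\theta/\pi}. \tag{21}$$

Hence $\psi$ maps the unit circle $\mathbb T$ into $S_\theta\cap\{|\lambda|\le2^\gamma\}$.

**Theorem 14** *Let $0\le\theta\le\pi/2$, $m\ge0$ and $\tau_1\ge\dots\ge\tau_{m+1}>0$. There are a real matrix $A$ of order $m+1$, with $W(A)\subseteq S_\theta$ and $\sigma_j(A)\le\tau_j$ for all $j$, and a vector $f\ne0$ such that, for $g=Af$,*

$$\rho_m\ge\frac1{169}\,\|f\|\min_{0\le n\le m}\frac{\tau_{n+1}}{(m+1-n)^\gamma}.$$

**Proof.** Let $N=m+1$ and note that $1\le\gamma\le2$. Identify $\mathbb C^N$ with the polynomials of degree at most $m$ in $L^2(\mathbb T)$, with orthonormal basis $e_j=z^j$, $0\le j\le m$. Let $G$ be the compression to this space of the multiplication by $\psi$. By (21) and the convexity of $S_\theta$, we have $W(G)\subseteq S_\theta$. Write

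$$(1-x)^\gamma=\sum_{l\ge0}b_lx^l,\qquad(1-x)^{-\gamma}=\sum_{l\ge0}c_lx^l,$$

and put $b_l=0$ for $l<0$. Then $G_{ij}=-b_{j+1-i}$, so $G$ is an upper Hessenberg Toeplitz matrix. Up to sign and transposition, it is the shifted Grünwald matrix of [13].

We first consider the equation $Gf=e_0$. Let $c=(c_0,\dots,c_m)^T$. The two power series are reciprocal, so $G^Tc=c_{m+1}e_m$. As $\mathcal K_m\subseteq\operatorname{span}\{e_0,\dots,e_{m-1}\}$, the vector $c$ is orthogonal to $G\mathcal K_m$. Since $c_0=1$, it follows that $\rho_m\ge1/\|c\|$.

If $J$ reverses the order of the coordinates, then $G=JG^TJ$. Hence $f=Jc/c_{m+1}$ solves $Gf=e_0$. The numbers $c_l=\prod_{i=1}^l(1+(\gamma-1)/i)$ are positive and non decreasing, so

$$\frac{\|f\|}{\rho_m}\le\frac{\|c\|^2}{c_{m+1}}\le\sum_{l=0}^mc_l=\prod_{i=1}^m\Big(1+\frac\gamma i\Big)\le\prod_{i=1}^m\Big(1+\frac1i\Big)^\gamma=N^\gamma. \tag{22}$$

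Next we show that

$$\sigma_{N+1-k}(G)\le(13k/N)^\gamma,\qquad1\le k\le N. \tag{23}$$

If $N<3k$, this follows from $\|G\|\le2^\gamma$. Otherwise let $d=\lfloor N/(3k)\rfloor\ge N/(6k)$ and $y_0=(1+z+\dots+z^{d-1})^3$. This polynomial has $3d-2$ coefficients with sum $d^3$, so $\|y_0\|^2\ge d^5/3$. The polynomial

$$(1-z)^2y_0=(1-z^d)^2(1+z+\dots+z^{d-1})$$

has degree $3d-1$ and squared norm $6d$. The $k$ polynomials $z^{3di}y_0$, $0\le i<k$, have degree at most $m$. They are mutually orthogonal, and so are their products with $(1-z)^2$. For $y$ in their span we therefore have

$$\|(1-z)^2y\|\le\sqrt{18}\,d^{-2}\|y\|\le(13k/N)^2\|y\|.$$

By (21) and Hölder's inequality,

$$\|Gy\|\le\|\psi y\|\le\|(1-z)^2y\|^{\gamma/2}\|y\|^{1-\gamma/2}\le(13k/N)^\gamma\|y\|.$$

The min-max principle gives (23).

Let $\omega$ be the minimum in the statement and put $A=\omega(N/13)^\gamma G$. By (23) with $k=m+1-n$, we have $\sigma_{n+1}(A)\le\omega k^\gamma\le\tau_{n+1}$. With the same $f$ and $g=Af$, (22) gives $\rho_m\ge13^{-\gamma}\omega\|f\|\ge\omega\|f\|/169$. ■

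No regularity of $\{\tau_j\}$ is assumed here. Theorems 9(a) and 14 thus determine the worst case for severely as well as for mildly ill-posed problems.

We now show that the rate of Corollary 10 is optimal for a fixed equation and for every angle. The case $\theta=\pi$ corresponds to Theorem 13. The proof combines a Bernstein-Walsh estimate with the equivalence between worst-case GMRES for normal matrices and Chebyshev approximation [10].

**Proposition 15** *Let $0\le\theta\le\pi$, $p>0$ and $\beta_m\to+\infty$. There are a normal operator $A\in\mathcal C_p$ with spectrum in $S_\theta$ and a vector $f$ such that, for $g=Af$,*

$$\limsup_{m\to\infty}\beta_m\,m^{\gamma+1/p}\rho_m=\infty.$$

**Proof.** Let $E=\psi(\mathbb T)$ and $m\ge1$. Let $\Delta_m$ be the minimum of $\max_E|\lambda P(\lambda)|$ over the polynomials $P$ of degree at most $m$ with $P(0)=1$, and let $P$ attain it.

The function $z^{-m-1}\psi(z)P(\psi(z))$ is bounded and holomorphic for $|z|>1$, and continuous up to $\mathbb T$. On the circle $|z|=1+1/(m+1)$ we thus have $|\psi P(\psi)|\le e\Delta_m$. On the same circle $|\psi|\ge(m+2)^{-\gamma}$. Its image under $\psi$ winds once around the origin, so the maximum principle gives

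$$1=|P(0)|\le e\,(m+2)^\gamma\Delta_m. \tag{24}$$

By the characterization of best uniform approximations [18], there are at most $2m+1$ points $\lambda_i\in E$ and positive weights $\mu_i$ with sum $1$ such that

$$|\lambda_iP(\lambda_i)|=\Delta_m,\qquad\sum_i\mu_i\,\overline{\lambda_iP(\lambda_i)}\,\lambda_i^{l+1}=0,\quad1\le l\le m.$$

Let $A_m=\operatorname{diag}(\lambda_i)$ and let $v_m$ be the unit vector with entries $\sqrt{\mu_i}$. These relations say that the $m$-th GMRES residual for $A_m$, with right-hand side $A_mv_m$, is $P(A_m)A_mv_m$ and has norm $\Delta_m$.

Choose $m_1<m_2<\dots$ with $\beta_{m_i}\ge8^i$, and set

$$A=\bigoplus_{i\ge1}2^{-i}m_i^{-1/p}A_{m_i},\qquad f=\bigoplus_{i\ge1}2^{-i}v_{m_i}.$$

Since $A_m$ has order at most $3m$ and norm at most $4$, we have $A\in\mathcal C_p$. The residual norm for a direct sum is at least that for each summand. Hence, by (24),

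$$\rho_{m_i}\ge e^{-1}4^{-i}m_i^{-1/p}(m_i+2)^{-\gamma},$$

and the claim follows. ■

Since $\{\rho_m\}$ is non increasing, (4) with an exponent $\gamma'>\gamma$ would imply $\rho_m=O(m^{-\gamma'-1/p})$. The choice $\beta_m=\log m$ excludes this. In the same way, $\{\rho_m\}\in\ell_{2p/(2+p)}$ would imply $\rho_m=O(m^{-1/2-1/p})$, so this property can fail when $\theta>3\pi/4$.

### 5.1 A note on the Abel equation

Let $A$ be the operator (2) on $L^2(0,1)$, with $0<\alpha<2$, and put $\theta=\alpha\pi/2$. The Laplace transform of its kernel is $\lambda^{-\alpha}$. For $z\notin S_\theta$, the function $(\lambda^{-\alpha}-z)^{-1}$ is bounded by $1/\operatorname{dist}(z,S_\theta)$ on $\operatorname{Re}\lambda>0$. By the Paley-Wiener theorem it defines a causal operator on $L^2(0,\infty)$ with the same bound, whose compression to $L^2(0,1)$ is $(A-z)^{-1}$. So $A$ is of type $(\theta,1)$, and $\gamma=2-\alpha$.

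The singular values of $A$ are of order $j^{-\alpha}$ [6]. Theorem 9(b) therefore gives

$$\rho_m\le C_\alpha\,(m+1)^{-2}\|f\|,\qquad f\in L^2(0,1).$$

The exponent does not depend on $\alpha$, although the singular values decay very slowly when $\alpha$ is small.

The exponent $2$ is exact for each $\alpha$. Take $f(x)=x^\beta$ with $\beta>-1/2$, and put $b=\alpha+\beta$. Then $A^jg$ is a nonzero multiple of $x^{b+j\alpha}$, and the Müntz distance formula gives

$$\rho_m=\|g\|\prod_{j=1}^m\frac{j\alpha}{j\alpha+2b+1}\asymp m^{-2-(2\beta+1)/\alpha}.$$

The exponent tends to $-2$ as $\beta\to-1/2$.

## 6 Conclusion

For general compact operators the singular values do not control the convergence of GMRES. For normal operators they do. For sectorial operators the residual bound contains the further factor $m^{-2(1-\theta/\pi)}$, whose exponent is optimal. When the numerical range lies in a sector of half-angle at most $\pi/2$, formula (3) describes the worst case at every step, up to absolute constants.

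The constant in Theorem 8 is large, and we have not tried to optimize it. For the other operators of type $(\theta,M)$ we have proved the optimality of the exponent, but not a two-sided estimate for every sequence of singular values. All our bounds concern the residual, and we make no claim on the rate of the error $\|f_m-f\|$.
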